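# Adapting Its Hyperparameters Makes Actor-Critic Polynomial-Time, but Only If the Return Repeatedly Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-tuning actor-critic agents change their discount factor, trace parameter and loss weights during training (Zahavy et al., 2020). We determine how much this can achieve for the tabular softmax actor-critic with an entropy bonus. A periodic schedule of the three loss weights finds a near-optimal policy from polynomially many episodes in every MDP with an exploratory start distribution. This gain requires instability. On a two-action MDP with $O(n)$ states, the fastest schedule of expected updates whose return collapses at most $K\le n$ times takes $2^{\tilde\Theta(n/(K+1))}$ updates. The lower bound allows all five hyperparameters to change at every step, with full knowledge of the MDP. Consequently, fixed hyperparameters, annealing, and every tuner that keeps the return from falling need exponential time. So does an idealized one-step metagradient tuner.

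## 1 Introduction

Actor-critic agents such as A3C (Mnih et al., 2016) and IMPALA (Espeholt et al., 2018) minimize a weighted sum of value, policy and entropy losses. Metagradients (Xu et al., 2018) adjust the hyperparameters of this sum within one lifetime, and the STAC agent of Zahavy et al. (2020) adjusts all the differentiable ones. Its hyperparameters follow non-monotone paths, and its scores improve. Its authors caution that this does not show that the adaptivity itself is useful. We ask whether changing hyperparameters can achieve something that no fixed setting can, and what the changes must look like.

Softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020). However, it can take exponential time with exact gradients, a constant step size and no regularization (Li et al., 2023). Known polynomial guarantees alter the method, through natural gradients or a log barrier (Agarwal et al., 2021), another parameterization (Labbi et al., 2026a), or a sequence of separately trained policies (Klein et al., 2024). For softmax with entropy regularization, the recent explicit bounds have exponential constants (Labbi et al., 2026a,b). On the tuning side, myopia is a recognized weakness of metagradients (Wu et al., 2018; Flennerhag et al., 2022).

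We prove three results. **First,** scheduling the loss weights makes the ordinary actor-critic update polynomial. The guarantee holds for the last iterate, with bounded weights and sampled gradients.

**Second,** we find the trade-off between speed and stability, up to a logarithmic factor in the exponent. On our hard MDP, every polynomial-time schedule must lose a quarter of the optimal return $\Omega(n/\log n)$ separate times, and $O(n)$ such losses suffice. The bound covers every schedule, so it applies however the schedule is found.

**Finally,** we show that one-step metagradients of the return oppose these losses, and as a result miss the exponential gain.

## 2 Background

An episodic MDP has a finite state set $\mathcal X$, $A\ge2$ actions, rewards $r(x,a)\in[0,1]$, and a kernel $P$ whose missing mass ends the episode. The start distribution $\nu$ has smallest entry $\nu_{\min}>0$. We let $H$ bound the expected episode length from any state under any policy, stationary or not. Discounted problems are a special case.

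We write $V^\pi$ for the expected total reward, $J(\pi)=\sum_x\nu(x)V^\pi(x)$ for the return, and $d(x)\in[\nu_{\min},H]$ for the expected number of visits to $x$ per episode under the current policy.

The agent keeps a table $V$ and a policy $\pi(a|x)\propto e^{\theta(x,a)}$, starting from $V=0$ and $\theta=0$. Its hyperparameters are $\eta=\{\gamma,\lambda,g_v,g_p,g_e\}$. The expected $\lambda$-returns solve

$$q(x,a)=r(x,a)+\gamma\sum_yP(y|x,a)u(y),\qquad v(x)=\sum_a\pi(a|x)q(x,a),\qquad u=(1-\lambda)V+\lambda v. \tag{1}$$

With $\bar\theta(x)=\sum_a\pi(a|x)\theta(x,a)$, the expected gradient step on the actor-critic loss of one episode is

$$\begin{aligned}V'(x)&=V(x)+g_v\,d(x)\,\big(v(x)-V(x)\big),\\ \theta'(x,a)&=\theta(x,a)+d(x)\pi(a|x)\Big[g_p\big(q(x,a)-v(x)\big)-g_e\big(\theta(x,a)-\bar\theta(x)\big)\Big].\end{aligned} \tag{2}$$

This is a tabular, on-policy model of STAC's inner update, so importance weights play no role. It uses plain gradient steps and the usual $\lambda$-return for the actor. STAC's pseudo-code has $v$ in place of $u$ in the actor's target, which is the same at $\lambda=1$.

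**Schedules.** A schedule is any sequence $\eta_0,\eta_1,\dots$ with $\gamma,\lambda\in[0,1]$ and $g_v,g_p,g_e\in[0,1/H]$. The learning rate is absorbed into the weights, and the cap keeps the critic from overshooting its target. Every run of an adaptive tuner produces a schedule.

**Metagradients.** One-step self-tuning scores $\eta$ by an outer objective of the updated policy $\pi'$. We use the true return with a KL penalty of weight $g_{\rm kl}\ge0$:

$$F(\eta)=J(\pi')-g_{\rm kl}\sum_xd(x)\,\mathrm{KL}\big(\pi'(\cdot|x)\,\|\,\pi(\cdot|x)\big). \tag{3}$$

## 3 Scheduled actor-critic agents

### 3.1 A periodic schedule

Fix $\gamma=1$, $\lambda=0$ and $h=1/(8H^2)$, and repeat the following period.

| Phase | $g_v$ | $g_p$ | $g_e$ | Updates |
|---|---|---|---|---|
| Evaluate | $h$ | 0 | 0 | $N_v$ |
| Reheat | 0 | 0 | $h$ | $N_e$ |
| Improve | 0 | $h$ | 0 | $N_p$ |

**Theorem 1.** *For $\epsilon\in(0,1)$ there are phase lengths, determined by and polynomial in $A,H,1/\nu_{\min},1/\epsilon$, such that in every MDP the policy after $\lceil H\log(2H/\epsilon)\rceil$ periods satisfies $V^\pi\ge V^*-\epsilon$. The same holds with probability $1-\delta_0$ if each update averages the gradients of $\mathrm{poly}(|\mathcal X|,A,H,1/\nu_{\min},1/\epsilon,1/\delta_0)$ sampled episodes.*

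The critic stores what has been learned while the entropy loss erases the actor. Each period is then a step of approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Related ideas are the sequence of bandit problems in Klein et al. (2024) and the parameter resets of Nikishin et al. (2022). Here the reset must come from the entropy gradient, which is exponentially small in the spread of the logits. The main step of the proof (Section 5) shows that this spread stays logarithmic, including in $A$.

### 3.2 The price of stable learning

A run **collapses** $K$ times if there are times $s_1<s_1'<\dots<s_K<s_K'$ with $J(\pi_{s_j'})\le J(\pi_{s_j})-1/4$ for each $j$. It **reheats** $K$ times if, for some $\tau>0$ and times ordered in the same way, $g_e<\tau g_p$ at each $s_j$ and $g_e>2\tau g_p$ at each $s_j'$.

**Theorem 2.** *For all large $n$ there is an MDP $\mathcal M_n$ with two actions, at most $3n$ states, $H=n^{20}$, $\nu_{\min}=n^{-8}$ and optimal return $1$, with the following property. Let $T^*(K)$ be the least number of updates (2) in which some schedule reaches return $1-1/400$ while collapsing at most $K$ times. Then, for an absolute constant $C$ and all $K\ge0$,*

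$$2^{\,n/(200(K+1))}\ \le\ T^*(K)\ \le\ n^{\,C(1+n/(K+1))}.$$

*The same bounds hold when reheats are counted in place of collapses.*

**Corollary 1.** *On $\mathcal M_n$, reaching return $1-1/400$ takes at least $2^{n/200}$ updates if $g_e/g_p$ is constant or non-increasing. It takes $2^{\Omega(\sqrt n)}$ updates if $g_p$ and $g_e$ are each monotone. In both cases $\gamma,\lambda,g_v$ may vary arbitrarily.*

The MDP is a chain with rising rewards for stopping, as in Li et al. (2023). It uses the observation of Laroche and Tachet des Combes (2022) that softmax unlearns slowly, especially when visits become rare.

Two devices make the slowdown survive every schedule. *Feeders* send traffic to a state while it learns the wrong action, and withdraw it when the state should unlearn. Only a high temperature $g_e/g_p$ undoes this quickly. *Gates* pass value along the chain only at a much lower temperature. A fast schedule must therefore alternate between the two temperatures. The proof is in Section 6.

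### 3.3 Self-tuning with metagradients

Let $\sigma$ be the logistic function.

**Theorem 3.** *Restrict the weights to $[0,h]$. On $\mathcal M_n$, each of the following tuners needs at least $2^{n/200}$ updates to reach return $1-1/400$.*

1. *At every step, $\eta$ maximizes the outer objective (3).*
2. *The entropy weight is $g_e=h\sigma(\phi)$. The metaparameter $\phi$ ascends $\partial F/\partial\phi$ by Adam and is clipped from above at its initial value $4.6$. The other four hyperparameters are arbitrary.*

*In the second case, Adam (Kingma and Ba, 2015) has any fixed learning rate, fixed decay rates with $b_1^2<b_2<1$, and no additive constant in its denominator. We take $n$ large in terms of these constants and $g_{\rm kl}$.*

The schedule of Theorem 1 also has weights in $[0,h]$. Thus this range contains schedules that are exponentially faster than those these tuners find. The proof is in Section 7.

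## 4 Summary

Adapting hyperparameters changes the worst-case complexity of the tabular actor-critic from exponential to polynomial. On some MDPs the adaptation must be non-monotone and must repeatedly sacrifice return, so a tuner that protects current performance cannot obtain the gain.

The lower bounds concern expected updates and plain inner gradient steps. Theorem 3 idealizes STAC's outer loop and omits its outer entropy term. We have not optimized the polynomials, and we make no claim about neural agents.

# Supplementary material

## 5 Analysis of the periodic schedule

**Hyperparameters.** Set

$$\epsilon_1=\frac{\epsilon}{6H^2},\quad c=\frac{\nu_{\min}}{4H},\quad N=N_p=\Big\lceil\frac{4HA^2}{c\,\epsilon_1}\Big\rceil,\quad M=\frac{4A^2N}{c},\quad \kappa=\frac{h\nu_{\min}}{AM^3},$$

$$N_e=\lceil M/\kappa\rceil,\qquad N_v=\Big\lceil\frac{H}{h\nu_{\min}}\log\frac{4H^2}{\epsilon_1}\Big\rceil,\qquad \xi=\frac{\kappa}{16M}.$$

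At every update we allow an arbitrary error of size at most $\xi$ in each entry of the table being trained. The *span* at $x$ is $\max_a\theta(x,a)-\min_a\theta(x,a)$. We show by induction that each period starts with all spans at most $3\log M$ and with $-1\le V\le H+1$.

**Evaluate.** Let $L(x)\in[1,H]$ be the expected episode length from $x$ under $\pi$. Each update multiplies $V-V^\pi$ by the nonnegative matrix $I-h\,\mathrm{diag}(d)(I-P^\pi)$ and adds the error. This matrix maps $L$ to $L-hd\le(1-h\nu_{\min}/H)L$. After $t$ updates,

$$|V-V^\pi|\le\Big(2He^{-th\nu_{\min}/H}+\frac{\xi H}{h\nu_{\min}}\Big)L .$$

Since $M\ge H^2/\epsilon_1$, this is at most $\epsilon_1$ at $t=N_v$.

**Reheat.** While the span is at most $3\log M$, we have $h\,d(x)\pi(a|x)\in[\kappa,1]$. Each logit moves this fraction of the way to $\bar\theta(x)$. A span $s$ therefore becomes at most $(1-\kappa)s+2\xi$, and the bound $3\log M$ persists. The final span is at most $3e^{-M}\log M+2\xi/\kappa\le1/(4M)$.

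**Improve.** In this phase $q=r+PV$ is fixed, and its range at each state is at most $2H$.

**Lemma 1.** *Suppose the span at $x$ starts at most $1/(4M)$. After $N$ updates, $v(x)\ge\max_aq(x,a)-\epsilon_1$ and the span is at most $3\log M$.*

*Proof.* Drop $x$ from the notation and let action 1 maximize $q$. Put

$$\Delta_a=\frac{q_1-q_a}{2H}\in[0,1],\qquad R_t=\sum_a\pi_a\Delta_a,\qquad c_t=2Hhd\in[c,\tfrac14],\qquad \alpha_t=c_t\pi_1.$$

Up to a factor in $[e^{-2\xi},e^{2\xi}]$, an update multiplies $y_a=\pi_1/\pi_a$ by $\exp\big(c_t[(\pi_1-\pi_a)R_t+\pi_a\Delta_a]\big)$. Using $e^s\ge1+s$, and $e^s\le1+2s$ on $[0,1]$, we get

$$e^{-2\xi}\big[1+(y_a-1)(1+\alpha_tR_t)+\alpha_t\Delta_a\big]\le y_a'\le e^{2\xi+\alpha_tR_t}(y_a+1). \tag{4}$$

Define $w_0=0$ and

$$w_{t+1}=(1+\alpha_tR_t)w_t+\alpha_t,\qquad \Pi_t=\prod_{s<t}(1+\alpha_sR_s),\qquad e_t=\Pi_t\Big(\frac1{4M}+4\xi ANt\Big).$$

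We claim that for $t\le N$,

$$w_t\le At,\qquad \Pi_t\le M,\qquad y_a(t)\ge1+\Delta_aw_t-e_t. \tag{5}$$

This holds at $t=0$. Note that $\Pi_t\le M$ implies $e_t\le1/2$, because $\xi\le1/(16AN^2M)$.

Assume (5) up to time $t$. Then $y_a\ge1/2+\Delta_aw_t$, which gives $\pi_1\ge1/(2A)$ and $R_tw_t\le A$. Hence $w_{t+1}\le w_t+(A+1)/4\le A(t+1)$. Also $w_{t+1}/\Pi_{t+1}\ge\alpha_0/\Pi_1\ge c/(4A)$, so $\Pi_{t+1}\le M$. The bracket in (4) is at least

$$1+\Delta_aw_{t+1}-(1+\alpha_tR_t)e_t,$$

which lies in $[0,2AN]$. Multiplying this number by $e^{-2\xi}$ lowers it by at most $4\xi AN$. This proves (5) at $t+1$.

Now $w_N\ge Nc/(2A)$, so $2HR_N\le2HA/w_N\le\epsilon_1$. For the span, $\exp(\sum_t\alpha_tR_t)\le\Pi_N^2\le M^2$, so (4) gives $y_a(N)\le2M^2(N+2)$. Since also $y_a(N)\ge1/2$, the span is at most $\log(4M^2(N+2))\le3\log M$. ∎

**Proof of Theorem 1.** The three phases preserve the induction hypothesis. Let a period take $\pi$ to $\pi'$, and let $\mathcal B^{\pi'}$ and $\mathcal B$ be the Bellman evaluation and optimality operators. We have shown that

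$$\mathcal B^{\pi'}V^\pi\ge\mathcal BV^\pi-3\epsilon_1. \tag{6}$$

Since $\mathcal BV^\pi\ge V^\pi$,

$$V^{\pi'}=V^\pi+(I-P^{\pi'})^{-1}(\mathcal B^{\pi'}V^\pi-V^\pi)\ge\mathcal BV^\pi-3\epsilon_1H. \tag{7}$$

Let $P^*$ and $L^*$ be the kernel and expected episode length of an optimal policy. Then $V^*-V^{\pi'}\le P^*(V^*-V^\pi)+3\epsilon_1H$. We also have $V^*\le L^*\le H$ and $P^*L^*\le(1-1/H)L^*$. After $j$ periods the loss is therefore at most $He^{-j/H}+3\epsilon_1H^2$, which is at most $\epsilon$ for the stated $j$.

For sampled updates, the gradient of one episode is unbiased for (2). As long as all earlier errors were at most $\xi$, we have $|V|\le4H^2$ and polynomially bounded spans. Each gradient entry is then at most a polynomial times the episode length, whose second moment is at most $2H^2$. By Chebyshev's inequality and a union bound over entries and updates, a polynomial batch keeps all errors below $\xi$ with probability $1-\delta_0$. ∎

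## 6 Analysis of the trade-off

Throughout, $n$ exceeds a large absolute constant.

### 6.1 The MDP

Set $\delta=1/(32n)$, $r_i=3/4+4\delta i$, $k=2\lceil8\log_2n\rceil$ and $m=\lfloor n/k\rfloor$. The actions are *stop* and *go*. Unlisted rewards are zero, and unlisted probability ends the episode.

| State | Stop | Go |
|---|---|---|
| Level $\ell_0$ | reward $1$ | reward $1$ |
| Level $\ell_i$, $1\le i\le n$ | reward $r_i$ | to $G_i$ |
| Gate $G_i$, $1\le i\le n$ | stay w.p. $1-n^{-18}$ | stay w.p. $1-n^{-18}$, otherwise to $\ell_{i-1}$ |
| Feeder $f_i$, $i=k,2k,\dots,mk$ | reward $r_i-2\delta$; to $\ell_i$ w.p. $\delta$ | to $G_i$ |
| Probe $Z$ | stay w.p. $1-n^{-7}$ | reward $n^{-7}$; stay w.p. $1-n^{-7}$ |

Each level and gate has start mass $n^{-8}$. Each feeder has mass $D=1/(10m)\ge1/n$. The probe has the remaining mass $\nu_Z\in[0.89,0.9]$. Expected episode lengths are below $H=n^{20}$.

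Every action satisfies $r(x,a)+\sum_yP(y|x,a)\le1$. So all true values lie in $[0,1]$, and always choosing *go* attains $1$. By induction, $V,u,v,q$ also lie in $[0,1]$.

Write $\hat v_t(x)=\max_{s\le t}v_s(x)$. Since $V_t(x)$ is a convex combination of $0$ and earlier targets, $V_t(x)\le\hat v_t(x)$ and $u_t(x)\le\hat v_t(x)$.

### 6.2 One update

At any state, let $z$ be the logit of *go* minus that of *stop*, let $p=\sigma(z)$, and let $\Delta=q(\text{go})-q(\text{stop})$. Then (2) reads

$$z'=z+\frac{d\,(g_p\Delta-g_ez)}{1+\cosh z}. \tag{8}$$

The coefficients are as follows.

- At levels and feeders, $d\le1$. Moreover $\Delta(f_i)-\Delta(\ell_i)=2\delta-\delta\gamma u(\ell_i)\in[\delta,2\delta]$.
- At gates, $n^{10}\le d\le n^{18}$ and $0\le\Delta\le n^{-18}$.
- At the probe, $d=\nu_Zn^7$ and $\Delta=n^{-7}$.

Thus $d|\Delta|\le1$ and $|z'-z|\le d/H\le n^{-2}$ everywhere. The entropy term multiplies $z$ by a factor in $[0,1]$, so gates and the probe always have $z\ge0$. Also $|z'|\le|z|+1/(1+\cosh z)$, which gives

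$$e^{|z'|}\le e^{|z|}+4. \tag{9}$$

Define the increasing functions $\Phi(z)=z+\sinh z$ and $\Psi(z)=(z-e^{-z})/2$. They satisfy $|\Phi''|\le\Phi'$, $|\Psi''|\le\Psi'$ and $\Psi'=(1-p)\Phi'$. By the mean value theorem,

$$\Phi(z')-\Phi(z)=\omega\,d\,(g_p\Delta-g_ez),\qquad \Psi(z')-\Psi(z)=\tilde\omega\,d\,(1-p)(g_p\Delta-g_ez), \tag{10}$$

where $|\omega-1|$ and $|\tilde\omega-1|$ are at most $2d/H\le1/2$.

### 6.3 Propagation along the chain

Fix a schedule with $J(\pi_T)\ge1-1/400$. For the lower bounds we may assume $T\le2^n$, so (9) gives $|z|\le n$ throughout. Let $S(s,t)$ and $E(s,t)$ be the sums of $g_p$ and $g_e$ over the steps $s,\dots,t-1$.

Put $t_0=0$. For $i\ge1$, let $t_i$ be the first $t<T$ with $v_t(\ell_i)>r_i+\delta$, or $\infty$ if there is none. Note that

$$v(\ell_i)-r_i=p(\ell_i)\big(\gamma u(G_i)-r_i\big). \tag{11}$$

**Lemma 2.**

(a) *We have $\hat v_t(G_i)\le\hat v_t(\ell_{i-1})$ and $t_{i-1}\le t_i$. If $t_i<\infty$, then $z_s(G_i)>1$ for some $s\in[t_{i-1},t_i]$.*

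(b) *For $t\le t_{i-1}$, we have $z_t(\ell_i)\le0$, and $z_t(f_i)\le0$ if $f_i$ exists.*

(c) *Let $i\in\{k,2k,\dots,(m-1)k\}$, $i\le l\le i+k/2$ and $t\le t_{i+k/2}$. The probability that an episode starts outside $f_i$ and visits $\ell_l$ or $G_l$ is at most $n^{-6}$.*

*Proof.* (a) Let $s\le t$ attain $\hat v_t(G_i)$. Then $u_s(G_i)\le v_s(G_i)$, so

$$v_s(G_i)\le(1-n^{-18})\,v_s(G_i)+n^{-18}p_s(G_i)\,\hat v_s(\ell_{i-1}).$$

Hence $\hat v_t(G_i)\le p_s(G_i)\hat v_s(\ell_{i-1})$. At $t=t_i$, the left side exceeds $r_i$ by (11). This forces $p_s(G_i)>3/4>\sigma(1)$ and $s\ge t_{i-1}$.

(b) For $t<t_{i-1}$, part (a) gives $\Delta(\ell_i)\le r_{i-1}+\delta-r_i=-3\delta$, and so $\Delta(f_i)\le-\delta$. Now apply (8).

(c) Levels and gates have total start mass $(2n+1)n^{-8}$. Lower feeders and the probe cannot reach these states. An episode from a higher feeder must choose *go* at levels $i+k/2+1,\dots,i+k-1$. By (b) this has probability at most $2^{1-k/2}\le2n^{-8}$. ∎

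Write $T_j=t_{jk}$ and $m'=\lfloor m/2\rfloor$. We must have $T_{m'}<\infty$. Otherwise, by (b), each feeder above $f_{m'k}$ has true value at most $\frac12+\frac12\cdot\frac78=\frac{15}{16}$ at time $T$. These feeders have mass at least $1/20$, so $J(\pi_T)\le1-1/320$, a contradiction.

**Lemma 3.** *For $1\le j<m'$, we have $S(T_j,t_{jk+k/2})\ge n^6$.*

*Proof.* Let $i=jk$ and $t^*=t_{i+k/2}$. Suppose $z_t(\ell_l)\le1$ for all $i<l\le i+k/2$ and $t\le t^*$. By (11) and Lemma 2(a),

$$\hat v_{t^*}(\ell_l)-r_l\le\tfrac34\big(\hat v_{t^*}(\ell_{l-1})-r_{l-1}\big)^+.$$

At $l=i+k/2$ the left side is then at most $(3/4)^{k/2}<\delta$, contrary to the definition of $t^*$. So one of these logits exceeds $1$ by time $t^*$. It is nonpositive up to time $T_j$. By Lemma 2(c), its positive part grows by at most $n^{-6}g_p$ per step. ∎

In particular $T\ge n$. Put $\Lambda=\lfloor\log T/\log n\rfloor+1$, so that $n^\Lambda>T$.

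### 6.4 Low temperatures stall the chain

Call an interval $[s,s']$ **cool** if $E(s,t)\le n^{-6}(S(s,t)+1)$ for all $t\in[s,s']$. The next lemma makes no assumption on the schedule before time $s$.

**Lemma 4.** *For $1\le j\le m'-\Lambda$, no cool interval contains both $T_j$ and $T_{j+\Lambda}$.*

*Proof.* Suppose that $[s,s']$ does. Fix $j\le l<j+\Lambda$ and put $i=(l+1)k$. Subscripts $f$ and $\ell$ refer to $f_i$ and $\ell_i$. Consider the potential

$$W=\delta\,\Psi(z_f)-\Phi(z_\ell).$$

For $t<t_i$, Lemma 2(c) shows that $d_\ell$ is within $n^{-6}$ of $\delta D(1-p_f)$. Using (10), $d_f=D$ and $\Delta_f-\Delta_\ell\ge\delta$, we get

$$W_{t+1}-W_t\ge\delta D(1-p_f)\big[\delta g_p+(z_\ell-z_f)g_e\big]-2n^{-6}(g_p+ng_e). \tag{12}$$

The critic, $\gamma$ and $\lambda$ do not appear in this inequality.

*The potential starts above $-2$.* Let $t\le t_{i-1}$, so that $z_\ell\le0$ and $p_f\le1/2$. If $z_\ell-z_f\ge1$, the right side of (12) is nonnegative, because $\delta^2D/2\ge1/(2048n^3)$ and $\delta D/2\ge1/(64n^2)$. Otherwise, with $b=-z_\ell\ge0$,

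$$W_t\ge b+\sinh b-\tfrac\delta2\big(b+1+e^{b+1}\big)\ge-1.$$

The second case holds at $t=0$, and by (12) one step lowers $W$ by less than $1$. Hence $W_t\ge-2$ for all $t\le t_{i-1}$, including $t=s$.

*The potential ends below $32n+1$.* At time $t_i$, (11) gives $p_\ell>\delta$, so $e^{-z_\ell}<1/\delta$ and $-\Phi(z_\ell)\le1/\delta$. Also $\delta\Psi(z_f)\le\delta n/2\le1$.

*Growth.* Sum (12) from $s$ to $t_i$. We keep the positive $g_p$ term only before $t_{i-1}$, and bound the coefficient of $g_e$ below by $-1$. This gives

$$\frac{S(s,t_{i-1})}{2048n^3}\le32n+3+2n^{-6}S(s,t_i)+E(s,t_i)\le34n^{-5}S(s,t_i).$$

The last step uses coolness and $S(s,t_i)\ge S(s,t_{i-1})\ge n^6$, which follows from Lemma 3. Therefore

$$S(s,T_{l+1})\ge n\,S(s,t_{i-1})\ge n\max\{1,S(s,T_l)\}.$$

Iterating over $l$ gives $S(s,T_{j+\Lambda})\ge n^\Lambda>T$. This is impossible, since $g_p\le1$. ∎

An **open interval of a gate or of the probe** is a range of times $[s,s']$ on which its logit is at least $0.1$, with $z_{s-1}<0.1$.

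**Lemma 5.** *Every such interval is cool. For a gate, it satisfies $E(s,s')\le40n^{-10}(S(s,s')+1)$.*

*Proof.* We have $z_s\le0.2$ and so $\Phi(z_s)\le1$. Let $d_0=n^{10}$ for a gate and $d_0=n^7/2$ for the probe. For $t\in[s,s']$, summing (10) gives

$$0\le\Phi(z_t)\le1+2S(s,t)-d_0E(s,t)/20.$$

Hence $E(s,t)\le40(S(s,t)+1)/d_0$. ∎

### 6.5 The lower bound

Call a step **cold** if $g_e<n^{-9}g_p$ and $g_p\ge1/T$. Call it **hot** if $g_e>n^{-8}g_p$. A **cycle** consists of the following, in order: a cold step, a time with $z(Z)\ge5$, a hot step, and a time with $z(Z)<0.1$.

**Proposition 1.** *The run contains $K_0$ successive cycles, where $K_0+1\ge n/(200\log_2T)$.*

*Proof.* Let $\Lambda<j\le m'-\Lambda-1$. We find a cycle in $(T_{j-\Lambda},T_{j+\Lambda+1}]$.

By Lemma 2(a), the gate $G_{jk+1}$ has logit above $1$ at some $s'\in[T_j,t_{jk+1}]$. Let $[s,s']$ be its open interval ending there. Lemmas 4 and 5 give $s>T_{j-\Lambda}$.

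By Lemma 2(c), this gate has $d\Delta\le n^{-6}$ up to time $s'$, so its logit rises by at most $n^{-6}g_p/2$ per step. It rises by at least $0.8$ in total. Thus $S=S(s,s')\ge n^6$, and Lemma 5 gives $E=E(s,s')\le80n^{-10}S$. The steps with $g_e\ge n^{-9}g_p$ carry at most half of $S$. One of the remaining steps has $g_p\ge1/T$ and is cold.

At the probe, (10) gives

$$\Phi(z_{s'}(Z))\ge\tfrac12\nu_ZS-2n^8E\ge S/4,$$

so $z_{s'}(Z)\ge5$. The probe's logit must then fall below $0.1$ by time $T_{j+\Lambda+1}$. Otherwise one of its open intervals would contain both $T_{j+1}$ and $T_{j+1+\Lambda}$. At a step where it decreases, $n^{-7}g_p<g_ez\le ng_e$, so that step is hot.

There are $K_0=\lfloor(m'-1)/(2\Lambda+1)\rfloor$ disjoint intervals of this form. Finally, $m'-1\ge n/(40\log_2n)$ and $2\Lambda+1\le5\log_2T/\log_2n$. ∎

**Proof of the lower bound in Theorem 2.** Each cycle contains a reheat with $\tau=n^{-9}$. It also contains a collapse. The probe contributes $\nu_Z\sigma(z(Z))$ to $J$, and all other states together contribute between $0$ and $0.11$. So the return falls by at least $0.89(\sigma(5)-\sigma(0.1))-0.11>1/4$. Hence $K\ge K_0$, which is the claimed bound. ∎

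**Proof of Corollary 1.** A non-increasing ratio $g_e/g_p$ never reheats, which gives the first claim. If $g_p$ and $g_e$ are monotone in opposite directions, then $K_0\le1$. Otherwise, take steps $s<s'<s''$ that are cold, hot and cold. If both weights are non-increasing,

$$g_p(s'')\le g_p(s')<n^8g_e(s')\le n^8g_e(s)<g_p(s)/n.$$

If both are non-decreasing,

$$g_p(s'')>n^9g_e(s'')\ge n^9g_e(s')>n\,g_p(s')\ge n\,g_p(s).$$

Cold steps have $g_p\in[1/T,1]$, so in all cases $K_0\le1+\log_2T$. Proposition 1 now gives $\log T=\Omega(\sqrt n)$. ∎

### 6.6 The upper bound

Use $\gamma=1$, $\lambda=0$ and $\epsilon_1=1/(2400H(2n+2))$. Run $2n+2$ rounds, each an Evaluate phase followed by an Improve phase. Insert $\min\{\lfloor K/4\rfloor,2n+2\}$ Reheat phases at evenly spaced rounds, just before the Improve phase.

**Time.** Evaluation to accuracy $\epsilon_1$ takes $n^{O(1)}$ updates, as in Section 5. Let $B=\max_xe^{|z(x)|}$ at the start of a phase.

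In an Improve phase, (10) moves $\Phi(z)$ toward the better action by at least $hn^{-8}|\Delta|/2$ per step. States with $|\Delta|\le\epsilon_1$ need no change, so $n^{O(1)}B$ updates make the policy $\epsilon_1$-greedy. By (9), this multiplies $B$ by at most $n^{O(1)}$.

In a Reheat phase, each step multiplies $|z|$ by at most $1-hn^{-8}/(2B)$. So $n^{O(1)}B^2$ updates restore $B\le2$. The total number of updates is therefore $n^{O(1+n/(K+1))}$.

**Accuracy.** Every round satisfies (6) and (7). Write $P=\rho I+\tilde P$, where the self-loop probability $\rho(x)\le1-1/H$ does not depend on the action. Stars refer to an optimal policy. By (7), $V^{\pi'}\ge V^\pi-3\epsilon_1H$. The self-loop terms cancel in (6), so

$$(1-\rho)V^{\pi'}=r^{\pi'}+\tilde P^{\pi'}V^{\pi'}\ge r^*+\tilde P^*V^\pi-3\epsilon_1-3\epsilon_1H(1-\rho).$$

It follows that

$$V^*-V^{\pi'}\le(1-\rho)^{-1}\tilde P^*(V^*-V^\pi)+6\epsilon_1H.$$

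The matrix on the right is substochastic. Its $(2n+2)$-th power is zero, because the MDP is acyclic apart from self-loops and no path has more than $2n+2$ states. The final loss is at most $6\epsilon_1H(2n+2)=1/400$.

**Stability.** The run reheats at most $K/4$ times. The probe's contribution to $J$ falls only in Reheat phases, by at most $0.45$ in each. Every collapse requires it to fall by at least $0.14$. So there are at most $K$ collapses. This completes the proof of Theorem 2. ∎

## 7 Analysis of metagradients

**Proof of Theorem 3.** For the first tuner, zero weights give $F=J(\pi)$. The maximizer therefore has $J(\pi')\ge F\ge J(\pi)$. The run never collapses, and Theorem 2 applies with $K=0$.

For the second tuner, assume $T\le2^n$. We show that the probe's logit never descends from $5$ to below $0.1$. Proposition 1 then gives the claim.

*The sign of the metagradient.* Let $d'$, $p'$ and $\Delta'$ be the visits, *go* probabilities and true action-value differences under $\pi'$. The policy gradient formula and (8) give

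$$\frac{\partial F}{\partial g_e}=-\sum_xp'(1-p')\big[d'\Delta'-g_{\rm kl}\,d\,(z'-z)\big]\frac{d\,z}{1+\cosh z}.$$

In the return part, each level or feeder contributes at most $1$, and each gate contributes at most $0$. The probe contributes $-\Omega(n^7)$ when $z(Z)\in[0.1,5]$. By (8), the KL part contributes at most $g_{\rm kl}d^3g_p|\Delta|\le g_{\rm kl}$ per state. Hence $\partial F/\partial g_e\le-1$ whenever $z(Z)\in[0.1,5]$.

At all times, $d'|\Delta'|\le1$, $d\le n^{18}$ and $|z'-z|\le dh$, so $|\partial F/\partial g_e|\le H$. The metagradient $\Gamma=\partial F/\partial\phi=g_e(1-\sigma(\phi))\,\partial F/\partial g_e$ therefore satisfies

$$|\Gamma|\le hH\le1/H\ \text{ always},\qquad \Gamma\le-g_e/200\ \text{ when }z(Z)\in[0.1,5].$$

*The response of Adam.* Adam's denominator is at most $1/H$. Its steps are $O(1)$, by the Cauchy–Schwarz inequality and $b_1^2<b_2$.

Consider a stretch of consecutive steps with $z(Z)\in[0.1,5]$. After its first $n^2$ steps, Adam's uncorrected first moment is at most

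$$b_1^{n^2}hH-(1-b_1)g_e/200.$$

Whenever $\phi\ge-n$, we have $g_e\ge he^{-n}/2$, so this moment is at most $-(1-b_1)g_e/400$. At each such step, $\phi$ decreases by $\Omega(Hg_e)$. The weights $g_e$ thus sum to $O(n/H)$ before $\phi$ first drops below $-n$.

For the rest of the stretch $\phi\le-n+O(1)$, and those steps add at most $The^{-n+O(1)}=O(h)$. The first $n^2$ steps add at most $n^2h$. So $\sum g_e=O(n/H)$ over the whole stretch.

By (8), the probe's logit falls by at most $n^7g_e$ per step. Over the stretch and the step before it, it falls by $O(n^8/H)<1$. It therefore cannot cross $[0.1,5]$ downward. ∎
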